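# Sharp skewness bounds for order statistics under Archimedean dependence, with the generator as baseline

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\psi$ be any generator of an $n$-dimensional Archimedean copula. Let $Y_1,\dots,Y_n$ have this survival copula and the common survival function $\psi(x^\alpha)$, $\alpha>0$, and let $X_1,\dots,X_n$ be a heterogeneous sample with the same copula. Assuming finite means, we prove three comparisons in the Lorenz order. If every $X_i$ dominates $Y_1$ in the star order, then $X_{k:n}$ dominates $Y_{k:n}$ for every $k$. If every $X_i$ is dominated by $Y_1$ in the star order, then every coherent system lifetime is dominated by $Y_1$. In the multiple-outlier scale model built on $Y_1,\dots,Y_n$, every order statistic increases as the ratio of the two scale parameters moves away from one. All three comparisons hold in the star order if the logarithm of the radial part of $\psi$ is constant or has a log-concave density. The case $\psi(t)=e^{-t}$ contains theorems of Yu, of Birnbaum, Esary and Marshall, and of Kochar and Xu. For heterogeneous Weibull scale models with a Gumbel survival copula of parameter $\theta$ and $k\ge2$, the first comparison holds in the star order if and only if $\theta=1$ or $\theta\ge2$.

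## 1. Introduction

The $k$th smallest of $n$ component lifetimes, written $X_{k:n}$, is the lifetime of an $(n-k+1)$-out-of-$n$ system. A basic question is how differences among the components change the shape of its distribution. Shape is compared through the star order, which measures skewness, and the weaker Lorenz order, which measures inequality. The simplest form of heterogeneity is the multiple-outlier scale model, in which $n_1$ components have distribution function $F(\lambda_1x)$ and $n_2$ components have distribution function $F(\lambda_2x)$.

For independent exponential components there are three main results. Kochar and Xu (2011) showed that, in the multiple-outlier model, every order statistic becomes more skewed as the scale parameters separate. Yu (2016) proved that the homogeneous sample gives the least skewed $X_{k:n}$ among all choices of scale parameters. Kochar and Xu (2009) had treated $k=n$, and Da et al. (2014) the Lorenz order. In the other direction, the closure theorem of Birnbaum et al. (1966) for increasing failure rate average (IFRA) distributions shows that no coherent system is more skewed than a single exponential component. Block and Savits (1976, 1980) extended it to sums and other subhomogeneous functions.

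Less is known under dependence. Work on Archimedean copulas has concentrated on the sample extremes; see Li and Fang (2015), Panja et al. (2020) and Samanta et al. (2023). Arab et al. (2026) treat every $k$, in the usual stochastic order. Navarro et al. (2014) give criteria for the preservation of ageing, to be checked for each system and copula. Our starting point is Das and Kayal (2020), who sought star and Lorenz orderings of the extremes in Archimedean multiple-outlier scale models. Their Theorems 3.7 and 3.14 require, respectively, that $x\tilde r(x)$ be increasing and that $xr(x)$ be decreasing, where $\tilde r$ and $r$ are the baseline reversed hazard rate and hazard rate. No baseline with a positive density on $(0,\infty)$ has either property, since $\int_1^\infty\tilde r$ and $\int_0^1r$ are finite.

In this paper, all three exponential results are extended to every Archimedean copula, including those with negative dependence. Some link between the marginals and the copula is unavoidable (Counterexample 3.1), and the generator turns out to play the role of the exponential law. Let $Y_1,\dots,Y_n$ have joint survival function $\psi(y_1^\alpha+\dots+y_n^\alpha)$, and let $X_1,\dots,X_n$ have the same copula. For every $k$ and every coherent life function $\tau$, and assuming finite means, we prove

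$$Y_1\le_*X_i\ \text{ for all } i\ \Rightarrow\ Y_{k:n}\le_{Lorenz}X_{k:n},\tag{1.1}$$

$$X_i\le_*Y_1\ \text{ for all } i\ \Rightarrow\ \tau(X_1,\dots,X_n)\le_{Lorenz}Y_1.\tag{1.2}$$

For multiple-outlier scale models $X_i(\boldsymbol\lambda)=Y_i/\lambda_i$ with given group sizes, we prove

$$1\le\frac{\mu_2}{\mu_1}\le\frac{\lambda_2}{\lambda_1}\ \Rightarrow\ X_{k:n}(\boldsymbol\mu)\le_{Lorenz}X_{k:n}(\boldsymbol\lambda).\tag{1.3}$$

The conclusions hold in the star order under one condition on the generator, which for smooth $\psi$ says that $(-1)^n\psi^{(n)}(e^s)$ is log-concave in $s$. We also compare samples of different sizes, treat a class of linear combinations of order statistics, and find exact conditions for the usual stochastic order to hold under all generators at once.

When $\psi$ is completely monotone, (1.1)–(1.3) can be reduced to the independent case by conditioning on a frailty. A general generator has no frailty. We therefore prove the three theorems for the uniform distribution on the simplex. These versions are stronger than the exponential ones, which follow on multiplying by a gamma variable.

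Section 2 collects definitions and lemmas. Subsections 3.1, 3.2 and 3.3 prove (1.3), (1.1) and (1.2), respectively. Subsection 3.4 examines the condition for the star order, and Section 4 concludes.

Throughout, lifetimes are positive, and "increasing" and "decreasing" are meant in the weak sense. Every statement about the Lorenz order assumes that the two variables compared have finite means.

## 2. Basic notions

For a random variable $V$, let $F_V$, $f_V$ and $Q_V$ denote its distribution function, density and left-continuous quantile function.

**Definition 2.1.** $V$ is smaller than $W$ in the

- usual stochastic order ($V\le_{st}W$) if $Q_V\le Q_W$;
- hazard rate order ($V\le_{hr}W$) if $(1-F_W)/(1-F_V)$ is increasing;
- dispersive order ($V\le_{disp}W$) if $Q_W-Q_V$ is increasing on $(0,1)$;
- star order ($V\le_*W$) if $Q_W/Q_V$ is increasing on $(0,1)$;
- Lorenz order ($V\le_{Lorenz}W$) if $E\varphi(V/EV)\le E\varphi(W/EW)$ for all convex $\varphi$.

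**Definition 2.2.** A positive random variable $V$ is *regular* if it is constant or $\log V$ has a log-concave density.

Part (i) of the next lemma is standard (Shaked and Shanthikumar, 2007). Part (ii) is due to Lewis and Thompson (1981), and part (iii) follows from Prékopa (1973).

**Lemma 2.1.**

(i) The star order implies the Lorenz order. It is preserved by rescaling either variable, by raising both to a common nonzero power, and by weak convergence to positive limits.

(ii) If $V\le_*W$, and $R$ is regular and independent of $V$ and $W$, then $RV\le_*RW$.

(iii) Convolutions and linear images preserve log-concavity. In particular, a product of independent regular variables is regular.

Suppose that $f_V$ is positive and piecewise continuous on an open interval and vanishes elsewhere. Put $I_V(u)=Q_V(u)f_V(Q_V(u))$ for $0<u<1$, and $I_V(0)=I_V(1)=0$. Since $(\log Q_V)'=1/I_V$, two such variables satisfy

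$$V\le_*W\iff xf_W(x)\le I_V(F_W(x))\ \text{ for almost all }x>0.\tag{2.1}$$

**Lemma 2.2** (Bobkov, 1996, Proposition A.1). Let $F$ be a continuous distribution function, strictly increasing on $\{0<F<1\}$. The following are equivalent:

(a) $F$ has a log-concave density;

(b) $F(F^{-1}(u)+h)$ is concave in $u\in(0,1)$ for every $h>0$;

(c) $F$ has a continuous positive density $f$ on $\{0<F<1\}$, and $f\circ F^{-1}$ is concave.

The next lemma is Lemma 3.1 of Xu and Balakrishnan (2012), restated for bounded supports.

**Lemma 2.3.** Let $V$ be regular and nonconstant, and let $V\le_*W_j$ for finitely many $W_j$. Suppose each $f_{W_j}$ is positive and piecewise continuous on an interval $(0,b_j)$ and vanishes elsewhere. Then $V\le_*W$ for every mixture $W$ of the $W_j$.

*Proof.* By Lemma 2.2, $I_V$ is concave. Average the inequalities (2.1) and apply Jensen's inequality. ∎

The following lemma will turn conditional star orderings into Lorenz orderings.

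**Lemma 2.4.** Let $\rho,S,V$ be positive with finite means, with $\rho$ and $S$ independent. Put $m(\rho)=E[V\mid\rho]$, and suppose $m$ is increasing.

(i) If $S\le_*[V\mid\rho]$ almost surely and $m(\rho)/\rho$ is increasing, then $\rho S\le_{Lorenz}V$.

(ii) If $[V\mid\rho]\le_*S$ almost surely and $m(\rho)/\rho$ is decreasing, then $V\le_{Lorenz}\rho S$.

*Proof.* In case (i), $\rho\le_*m(\rho)$. For convex $\varphi$, apply Lemma 2.1(i) first given $\rho$ and then given $S$:

$$E\varphi\Big(\frac V{EV}\Big)\ge E\varphi\Big(\frac{m(\rho)}{Em(\rho)}\,\frac S{ES}\Big)\ge E\varphi\Big(\frac{\rho}{E\rho}\,\frac S{ES}\Big).$$

In case (ii), both inequalities are reversed. ∎

A *generator* is a continuous decreasing function $\psi:[0,\infty)\to[0,1]$ with $\psi(0)=1$ and $\psi(\infty)=0$. It is *$n$-monotone* if $(-1)^j\psi^{(j)}\ge0$ for $j\le n-2$ and $(-1)^{n-2}\psi^{(n-2)}$ is decreasing and convex. Let $\mathcal S_n=\{\boldsymbol u\in(0,\infty)^n:\sum u_i=1\}$.

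**Lemma 2.5** (McNeil and Nešlehová, 2009). The function $\psi(\sum_{i=1}^n\psi^{-1}(v_i))$ is a copula if and only if $\psi$ is $n$-monotone. In that case $\psi(t_1+\dots+t_n)$ is the joint survival function of

$$\boldsymbol T=R_n\boldsymbol U,$$

where $\boldsymbol U$ is uniform on $\mathcal S_n$ and the *radial part* $R_n>0$ is independent of $\boldsymbol U$. Every positive $R_n$ occurs, with $\psi(t)=E(1-t/R_n)_+^{n-1}$. For smooth $\psi$,

$$P(R_n>r)=\sum_{i=0}^{n-1}\frac{(-r)^i\psi^{(i)}(r)}{i!},\qquad f_{R_n}(r)=\frac{(-1)^nr^{n-1}\psi^{(n)}(r)}{(n-1)!}.\tag{2.2}$$

**Definition 2.3.** A generator is *$n$-regular* if it is $n$-monotone and $R_n$ is regular.

We shall often use the following decomposition. If $\boldsymbol U$ is uniform on $\mathcal S_{d+1}$, then

$$\boldsymbol U=(1-B,\ B\boldsymbol U'),\tag{2.3}$$

where $\boldsymbol U'$ is uniform on $\mathcal S_d$ and $B$ is independent of $\boldsymbol U'$, with density $d\,b^{d-1}$ on $(0,1)$. The variable $B$ is regular and $R_d\overset{st}=BR_{d+1}$. Hence an $n$-regular generator is $d$-regular for $2\le d\le n$.

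## 3. Main results

**Assumption 3.1.** Let $n\ge2$ and $\alpha\ne0$, let $\psi$ be $n$-monotone, and let $\boldsymbol T$ be as in Lemma 2.5. Put $Y_i=T_i^{1/\alpha}$, and for $\boldsymbol\lambda\in(0,\infty)^n$ put $X_i(\boldsymbol\lambda)=Y_i/\lambda_i$.

For $\alpha>0$, this is the scale model with an Archimedean survival copula and baseline survival function $\psi(x^\alpha)$. For $\alpha<0$, it is the scale model with an Archimedean copula and baseline distribution function $\psi(x^\alpha)$. Thus both forms of dependence used by Das and Kayal (2020) are included.

We write $Z_k(\boldsymbol\lambda)$ for the $k$th smallest of $U_1/\lambda_1,\dots,U_n/\lambda_n$. We also write $\boldsymbol1=(1,\dots,1)$, $\lambda(A)=\sum_{i\in A}\lambda_i$ and $\Lambda=\sum_{i=1}^n\lambda_i$.

### 3.1 Orderings between multiple-outlier samples

We begin on the simplex. The proof differentiates quantiles with respect to parameters, as in Saunders and Moran (1978). The iterated differences in (3.1) also appear in Arab et al. (2026).

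**Lemma 3.1.**

(i) Let $\boldsymbol\lambda$ have $n_1$ entries equal to $1$ and $n_2=n-n_1$ entries equal to $s$. For every $k$, $Z_k(\boldsymbol\lambda)$ increases in the star order with $s\in[1,\infty)$.

(ii) $Z_n(\boldsymbol1)\le_*Z_n(\boldsymbol\lambda)$ for every $\boldsymbol\lambda\in(0,\infty)^n$.

*Proof.* By Lemma 2.1(i), it suffices to prove both claims for $RZ_k(\boldsymbol\lambda)$, where $\log R$ is an independent centred normal variable, and then let its variance tend to zero. Let $\psi$ be the generator with radial part $R$, and let $F$ and $Q$ be the distribution and quantile functions of $RZ_k(\boldsymbol\lambda)$.

Say that component $j$ has failed if $T_j\le\lambda_jx$, and fix $i$. Then $F(x)$ is the probability that at least $k-1$ components other than $i$ have failed, minus the probability that exactly $k-1$ of them have failed and $i$ has not. Only the second term involves $\lambda_i$. Inclusion–exclusion gives

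$$\lambda_i\frac{\partial F}{\partial\lambda_i}=\lambda_i\sum_{|A|=k-1,\ i\notin A}\Omega_A(x),\qquad \Omega_A(x)=-x\sum_{C\subseteq A}(-1)^{|A\setminus C|}\psi'\big(x(\Lambda-\lambda(C))\big).\tag{3.1}$$

Write $\Delta_hg(y)=g(y+h)-g(y)$ and $y_+^0=1_{\{y>0\}}$. By Lemma 2.5,

$$\Omega_A(x)=(n-1)E\big[(x/R)^{n-1}\omega_A(R/x-\Lambda)\big],\qquad \omega_A(y)=\Big(\prod_{a\in A}\Delta_{\lambda_a}\Big)y_+^{n-2}.\tag{3.2}$$

Up to a constant, $y_+^{n-2}$ is the convolution of $n-1$ copies of $1_{(0,\infty)}$, and each $\Delta_h$ turns one copy into $1_{(-h,0]}$. Hence $\omega_A\ge0$ and $\Omega_A>0$.

We claim that if $|C|=k-2$, $a,b\notin C$ and $\lambda_a\le\lambda_b$, then

$$\Omega_{C\cup\{b\}}(x)/\Omega_{C\cup\{a\}}(x)\ \text{ is increasing in }x.\tag{3.3}$$

For $n\ge3$, the function $g=\omega_C'$ is a multiple of a convolution of $n-2$ indicators of intervals, so it is log-concave. Also $\omega_{C\cup\{a\}}(y)=\int_0^{\lambda_a}g(y+u)\,du$. For $y<y'$, therefore,

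$$\begin{aligned}&\omega_{C\cup\{b\}}(y)\,\omega_{C\cup\{a\}}(y')-\omega_{C\cup\{b\}}(y')\,\omega_{C\cup\{a\}}(y)\\&\qquad=\int_0^{\lambda_a}\!\!\int_{\lambda_a}^{\lambda_b}\big[g(y+v)g(y'+u)-g(y'+v)g(y+u)\big]\,dv\,du\ \ge0.\end{aligned}$$

For $n=2$, the left side is nonnegative because $\omega_{\{a\}}=1_{(-\lambda_a,0]}$. By (3.2), $\Omega_A(e^z)$ is a Gaussian convolution of $(n-1)e^{(n-1)z}\omega_A(e^{-z}-\Lambda)$. The Gaussian kernel is totally positive of order two, so it preserves monotone ratios (Karlin, 1968). This proves (3.3).

Since $x\,\partial F/\partial x=\sum_i\lambda_i\,\partial F/\partial\lambda_i$, implicit differentiation gives, for $u<v$,

$$\frac{\partial}{\partial\log\lambda_i}\log\frac{Q(v)}{Q(u)}=p_i(Q(u))-p_i(Q(v)).\tag{3.4}$$

Here $(p_i(x))_i$ is the probability vector proportional to $\big(\lambda_i\sum_{A\not\ni i}\Omega_A(x)\big)_i$.

(i) Let $j(A)$ be the number of members of $A$ in the second group. The weight $\Omega_A$ depends on $A$ only through $j(A)$. By (3.3), the law of $j(A)$ under these weights has a likelihood ratio increasing in $x$, so its mean $m(x)$ is increasing. The sum of $p_i(x)$ over the second group equals

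$$\frac{s\,(n_2-m(x))}{n_1-k+1+m(x)+s\,(n_2-m(x))},$$

which is decreasing in $x$. By (3.4), $Q(v)/Q(u)$ increases with $s$.

(ii) For $k=n$, $p_i$ is proportional to $\lambda_i\Omega_{\{1,\dots,n\}\setminus\{i\}}$. By (3.3), $p_i/p_j$ is increasing in $x$ whenever $\lambda_i\le\lambda_j$. Hence $\sum_ip_i(x)\log\lambda_i$ is decreasing in $x$. Apply this along the path $(\lambda_1^t,\dots,\lambda_n^t)$, $0<t\le1$. By (3.4), $Q(v)/Q(u)$ increases with $t$. ∎

**Theorem 3.1.** Under Assumption 3.1, let $n=n_1+n_2$ and

$$\boldsymbol\lambda=(\underbrace{\lambda_1,\dots,\lambda_1}_{n_1},\underbrace{\lambda_2,\dots,\lambda_2}_{n_2}),\qquad\boldsymbol\mu=(\underbrace{\mu_1,\dots,\mu_1}_{n_1},\underbrace{\mu_2,\dots,\mu_2}_{n_2}).$$

Then, for every $k$,

$$1\le\frac{\mu_2}{\mu_1}\le\frac{\lambda_2}{\lambda_1}\ \Rightarrow\ X_{k:n}(\boldsymbol\mu)\le_{Lorenz}X_{k:n}(\boldsymbol\lambda).$$

If $\psi$ is $n$-regular, the conclusion holds in the star order.

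*Proof.* We have $X_{k:n}(\boldsymbol\lambda)=R_n^{1/\alpha}Z_l(\lambda_1^\alpha,\dots,\lambda_2^\alpha)^{1/\alpha}$, where $l=k$ if $\alpha>0$ and $l=n-k+1$ if $\alpha<0$. The second factors for $\boldsymbol\mu$ and $\boldsymbol\lambda$ are star ordered by Lemmas 3.1(i) and 2.1(i), with the two groups interchanged if $\alpha<0$. Now apply Lemma 2.4(i), or Lemma 2.1(ii) in the regular case. ∎

The baseline cannot be chosen without regard to the generator.

**Counterexample 3.1.** Take two exponential marginals with rates $1$ and $\varepsilon$, and the Clayton survival copula with $\psi(t)=1/(1+t)$. For $\varepsilon=1$, the minimum has survival function $1/(2e^x-1)$. Its hazard rate is strictly decreasing, so it is strictly larger than the exponential law in the Lorenz order. As $\varepsilon\to0$, the minimum converges in mean to an exponential variable. Thus, for small $\varepsilon$, the heterogeneous minimum does not dominate the homogeneous one.

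### 3.2 Orderings between heterogeneous and homogeneous samples

We first need two facts about linear forms on the simplex.

**Lemma 3.2.**

(i) If $\boldsymbol U$ is uniform on $\mathcal S_d$ and $c_1,\dots,c_d\ge0$ are not all zero, then $\sum c_iU_i$ is regular.

(ii) Let $\boldsymbol U$ be uniform on $\mathcal S_{d+1}$ with $d\ge2$, let $0<c_1\le\dots\le c_d$, and put $S=\sum_{i\le d}c_iU_i$. Then $S\le_*S-\varepsilon U_1$ for $0\le\varepsilon<c_1$.

*Proof.* (i) We use induction on $d$. If all $c_i$ are equal, the sum is constant. Otherwise let $c_1$ be the smallest coefficient. By (2.3), the sum equals $c_1+BD$, where $D=\sum_{i\ge2}(c_i-c_1)U_i'$. The product $BD$ is regular by the induction hypothesis. Its density $g$ is also log-concave, because $BD$ is a linear image of a uniform law on a convex set. If $\ell$ is the right derivative of $\log g$, then both $y\ell(y)$ and $\ell(y)$ are decreasing. So $(y+c_1)\ell(y)$ is decreasing, which says that $c_1+BD$ is regular.

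(ii) The vector $(U_1,\dots,U_d)$ is a uniform point of $\mathcal S_d$ multiplied by an independent regular variable. By Lemma 2.1(ii), we may take $\boldsymbol U$ uniform on $\mathcal S_d$. With $B$ and $D$ as above,

$$S-\varepsilon U_1=c_1-\varepsilon+B(D+\varepsilon).$$

Let $q_\varepsilon$ be the quantile function of $B(D+\varepsilon)$. We show that $q_\varepsilon-q_0$ is increasing. This is clear if $D$ is constant. Otherwise, implicit differentiation of $EF_D(y/B-\varepsilon)=u$ gives

$$\frac{\partial q_\varepsilon(u)}{\partial\varepsilon}=\frac{E f_{D+\varepsilon}(y/B)}{E[B^{-1}f_{D+\varepsilon}(y/B)]},\qquad y=q_\varepsilon(u).$$

This is the mean of the density in $b$ proportional to $b^{-1}f_{D+\varepsilon}(y/b)f_B(b)$. By (i), $D+\varepsilon$ is regular, so these densities have a likelihood ratio increasing in $y$. Their means therefore increase with $u$, as required.

It follows that $\delta=Q_S-Q_{S-\varepsilon U_1}$ is decreasing. It is also nonnegative. Hence $Q_{S-\varepsilon U_1}/Q_S=1-\delta/Q_S$ is increasing. ∎

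The next lemma is the main step. The plan of removing the first failure and comparing with an intermediate variable is taken from Yu (2016). His argument uses the independence of the first failure time and the remaining lifetimes, together with a crossing theorem for gamma convolutions. On the simplex, these are replaced by the identity (3.7) and Lemma 3.2.

**Lemma 3.3.** Let $0<c_1\le\dots\le c_d$. Let $\xi_1,\dots,\xi_d$ be positive random variables with finitely many values such that

$$E[\xi_{l+1}\cdots\xi_d\mid\xi_1,\dots,\xi_l]\le\xi_l^{\,d-l},\qquad 1\le l<d.\tag{3.5}$$

If $\boldsymbol U$ is uniform on $\mathcal S_{d+1}$ and independent of the $\xi_l$, then

$$S_1:=\sum_{l=1}^dc_lU_l\ \le_*\ S:=\sum_{l=1}^d\frac{c_lU_l}{\xi_l}.$$

*Proof.* We use induction on $d$. Since $S_1$ is regular, Lemma 2.3 allows us to condition on $\xi_1$. After rescaling, we may assume $\xi_1=1$. This settles $d=1$.

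Let $d\ge2$ and $c=c_1$. By (2.3),

$$S=c+B(W-c),\qquad S_1=c+B(W_1-c),$$

where $W=\sum_{l=2}^dc_lU_l'/\xi_l$, $W_1=\sum_{l=2}^dc_lU'_l$, and $(U_2',\dots,U'_{d+1})$ is uniform on $\mathcal S_d$. The induction hypothesis gives $W_1\le_*W$. For small $y>0$, (3.5) gives

$$F_W(y)=\frac{y^{d-1}E[\xi_2\cdots\xi_d]}{c_2\cdots c_d}\le F_{W_1}(y).$$

Thus $Q_W/Q_{W_1}$ is increasing and at least $1$. In particular, $S_1\le_{st}S$.

For $t\ge1$, put $S_t=c+B(tW_1-c)$. Since $S_t/t=S_1-c(1-1/t)U_1$, Lemma 3.2(ii) gives $S_1\le_*S_t$. Both variables have log-concave densities, so $I_{S_t}$ and $I_{S_1}$ are continuous on $(0,1)$, and $I_{S_t}\le I_{S_1}$ there.

Fix $x\ne c$ with $0<F_S(x)<1$. The function $t\mapsto F_{S_t}(x)$ is continuous, is at least $F_S(x)$ at $t=1$, and tends to zero. Choose $t\ge1$ with $F_{S_t}(x)=F_S(x)$.

Let $J=(x,\infty)$ if $x>c$, and $J=(-\infty,x)$ if $x<c$. Integrating out $B$ gives

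$$F_S(x)=d\,|x-c|^d\int_J|y-c|^{-d-1}F_W(y)\,dy,\tag{3.6}$$

and differentiating gives

$$(x-c)f_S(x)=d\,\big(F_S(x)-F_W(x)\big).\tag{3.7}$$

The same identities hold for $S_t$ and $tW_1$. With $H=F_W-F_{tW_1}$, subtraction yields

$$\int_J|y-c|^{-d-1}H(y)\,dy=0,\qquad (x-c)\big(f_S(x)-f_{S_t}(x)\big)=-d\,H(x).$$

The function $H$ is continuous. Because $W_1\le_*W$, it changes sign at most once, from positive to negative.

If $x>c$ and $H(x)<0$, then $H\le0$ on $J$ and the integral is negative. If $x<c$ and $H(x)>0$, then $H\ge0$ on $J$ and the integral is positive. Both are impossible, so $(x-c)H(x)\ge0$, that is, $f_S(x)\le f_{S_t}(x)$. Therefore

$$xf_S(x)\le xf_{S_t}(x)=I_{S_t}(F_S(x))\le I_{S_1}(F_S(x)),$$

and (2.1) completes the induction. ∎

The lemma applies to linear combinations of normalized spacings,

$$L_{\boldsymbol a}(\boldsymbol x)=\sum_{j=1}^na_j(n-j+1)(x_{j:n}-x_{j-1:n}),\qquad x_{0:n}=0.$$

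**Theorem 3.2.** Let Assumption 3.1 hold with $\alpha=1$. Suppose $\boldsymbol a\in[0,\infty)^n$ has $d\ge1$ nonzero entries, which are increasing from left to right. Then, for every $\boldsymbol\lambda$,

$$L_{\boldsymbol a}(\boldsymbol Y)\le_{Lorenz}L_{\boldsymbol a}(\boldsymbol X(\boldsymbol\lambda)).$$

If $\psi$ is $(d+1)$-regular, the conclusion holds in the star order.

*Proof.* Write $\boldsymbol U=\boldsymbol E/\sum E_i$, with $E_i$ independent standard exponential variables. In the sample $(E_i/\lambda_i)$, let $A_j$ be the set of components alive just before the $j$th failure, and put $\xi_j=\lambda(A_j)/|A_j|$.

By lack of memory, $A_{j+1}$ is obtained from $A_j$ by deleting $i$ with probability $\lambda_i/\lambda(A_j)$. The $j$th normalized spacing is $E_j'/\xi_j$, where the $E'_j$ are independent standard exponentials, independent of $(A_j)$. Moreover $\sum E'_j=\sum E_i$. Dividing by this sum and multiplying by $R_n$, we obtain

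$$L_{\boldsymbol a}(\boldsymbol X(\boldsymbol\lambda))\overset{st}=\sum_ja_jT_j/\xi_j,\qquad L_{\boldsymbol a}(\boldsymbol Y)\overset{st}=\sum_ja_jT_j,\tag{3.8}$$

with $\boldsymbol T$ independent of $(\xi_j)$.

Let $e_s(A)$ be the average of the products of $s$ of the $\lambda_i$ with distinct indices in $A$. Direct calculation and Newton's inequalities give, for $s<|A_i|$,

$$E[e_s(A_{i+1})\mid A_i]=e_{s+1}(A_i)/\xi_i\le e_s(A_i).\tag{3.9}$$

For $K\subseteq\{i,\dots,n\}$, it follows that

$$E\Big[\prod_{j\in K}\xi_j\ \Big|\ A_1,\dots,A_i\Big]\le e_{|K|}(A_i)\le\xi_i^{|K|}.\tag{3.10}$$

The first inequality is proved by backward induction on $i$, using the equality in (3.9) if $i\in K$ and the inequality if $i\notin K$. The second is Maclaurin's inequality.

By (3.10), the $\xi_j$ with $a_j>0$ satisfy (3.5). If $\psi$ is $(d+1)$-regular, the corresponding $T_j$ are distributed as $R_{d+1}(U_1,\dots,U_d)$, with $\boldsymbol U$ uniform on $\mathcal S_{d+1}$. Lemmas 3.3 and 2.1(ii) give the star order.

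For general $\psi$, (3.10) and Jensen's inequality show that $m_j=E(1/\xi_j)$ is increasing in $j$. After normalization to sum one, $(a_jm_j)$ therefore majorizes $(a_j)$. For convex $\varphi$, the function $\boldsymbol b\mapsto E\varphi(\sum b_jT_j)$ is symmetric and convex, hence Schur-convex. This and Jensen's inequality given $\boldsymbol T$ yield

$$\sum a_jT_j\le_{Lorenz}\sum a_jm_jT_j\le_{Lorenz}\sum a_jT_j/\xi_j.\qquad∎$$

The statistics covered by Theorem 3.2 include all order statistics and their differences. They also include the total time on test up to the $d$th failure, and the sum of the $m$ largest observations, for which $a_j=\min\{1,m/(n-j+1)\}$.

For order statistics we can go beyond scale models and allow each component its own marginal.

**Assumption 3.2.** Let $\boldsymbol Y$ be as in Assumption 3.1. Let $\boldsymbol X$ have the same copula and arbitrary marginals on $(0,\infty)$, so that we may take $X_i=g_i(Y_i)$ with $g_i=Q_{X_i}\circ F_{Y_1}$.

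Under this assumption, $X_i^\alpha=h_i(T_i)$, where $h_i(t)=g_i(t^{1/\alpha})^\alpha$ is increasing on $(0,t^*)$ and $t^*=\sup\{t:\psi(t)>0\}$. For either sign of $\alpha$, the ratios $g_i(y)/y$ and $h_i(t)/t$ are increasing if $Y_1\le_*X_i$, and decreasing if $X_i\le_*Y_1$.

**Theorem 3.3.** Under Assumption 3.2, for every $k$,

$$Y_1\le_*X_i\ \text{ for all }i\ \Rightarrow\ Y_{k:n}\le_{Lorenz}X_{k:n}.$$

If $\psi$ is $n$-regular, the conclusion holds in the star order.

*Proof.* We first note that

$$Z_k(\boldsymbol1)\le_*Z_k(\boldsymbol\lambda)\quad\text{for all }k\text{ and }\boldsymbol\lambda.\tag{3.11}$$

For $k<n$, this is Theorem 3.2 with $R_n=1$ and $d=k$. For $k=n$, it is Lemma 3.1(ii).

Suppose $\psi$ is $n$-regular. Let $V$ be the $k$th smallest of the $h_i(T_i)$. By Lemma 2.1(i), it suffices to show that $T_{k:n}\le_*V$ for every $k$.

Put $G_i(x)=\sup\{t<t^*:h_i(t)\le x\}$. Since $h_i(t)/t$ is increasing, we have $0<G_i(x)<\infty$ and $G_i(cx)\le cG_i(x)$ for $c\ge1$, and $F_V$ is continuous. Fix $u<v$, and put

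$$x=Q_V(u),\qquad c=Q_V(v)/x,\qquad\lambda_i=G_i(x),\qquad W=R_nZ_k(\boldsymbol\lambda).$$

Then $F_W(1)=F_V(x)=u$ and $F_W(c)\ge F_V(cx)=v$. The support of $W$ is an interval, so $Q_W(u)=1$. By (3.11) and Lemma 2.1(ii),

$$\frac{Q_V(v)}{Q_V(u)}=c\ge\frac{Q_W(v)}{Q_W(u)}\ge\frac{Q_{T_{k:n}}(v)}{Q_{T_{k:n}}(u)}.$$

This is the star order.

For general $\psi$, write $Y_{k:n}=\rho S$, where $\rho=R_n^{1/\alpha}$ and $S$ is the $k$th smallest of the $U_i^{1/\alpha}$. Given $\rho$, the radial part is constant, so the case just proved gives $S\le_*[X_{k:n}\mid\rho]$. For fixed $\boldsymbol U$, each $g_i(\rho U_i^{1/\alpha})/\rho$ increases with $\rho$. Lemma 2.4(i) completes the proof. ∎

The samples may also have different sizes.

**Corollary 3.1.** Let $\psi$ be $N$-monotone, extend $\boldsymbol Y$ to $N$ coordinates, and let $l\ge k$ and $N-l\ge n-k$. Under the hypothesis of Theorem 3.3, $Y_{l:N}\le_{Lorenz}X_{k:n}$. If $\psi$ is $N$-regular, the conclusion holds in the star order.

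*Proof.* Apply (3.11) in dimension $N$ with rank $l$. Keep $n$ parameters equal to $1$, send $l-k$ of the others to infinity, and send the rest to zero. In the limit, $U_{l:N}\le_*U_{k:n}$, where $U_{k:n}$ is formed from the first $n$ coordinates. The conditions on the ranks are unchanged when both rankings are reversed, so the same ordering holds for the $U_i^{1/\alpha}$. Multiplying by $R_N^{1/\alpha}$ compares $Y_{l:N}$ with $Y_{k:n}$, and Theorem 3.3 compares $Y_{k:n}$ with $X_{k:n}$. ∎

The star order on the simplex also gives exact conditions for comparing magnitudes. Let $e_k(\boldsymbol\lambda)$ be the $k$th elementary symmetric polynomial divided by $\binom nk$, and define

$$M_k(\boldsymbol\lambda)=e_k(\boldsymbol\lambda)^{1/k}\ \ (k<n),\qquad M_n(\boldsymbol\lambda)=\Lambda/n,\qquad s_k(\boldsymbol\lambda)=\sum_{i=1}^{n-k+1}\lambda_{i:n}.$$

**Corollary 3.2.** Let Assumption 3.1 hold with $\alpha=1$.

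(i) $Y_{k:n}/\gamma\le_{st}X_{k:n}(\boldsymbol\lambda)$ holds for every $n$-monotone generator if and only if $\gamma\ge M_k(\boldsymbol\lambda)$. In that case the hazard rate and dispersive orders hold for every $n$-regular generator.

(ii) Let $\boldsymbol\lambda,\boldsymbol\mu$ be multiple-outlier vectors with the same group sizes, with $\lambda_1\le\lambda_2$ and $\mu_1\le\mu_2$. Then $X_{k:n}(\boldsymbol\mu)\le_{st}X_{k:n}(\boldsymbol\lambda)$ holds for every $n$-monotone generator if and only if $M_k(\boldsymbol\lambda)\le M_k(\boldsymbol\mu)$ and $s_k(\boldsymbol\lambda)\le s_k(\boldsymbol\mu)$.

*Proof.* In (i), put $\boldsymbol\mu=\gamma\boldsymbol1$. The usual stochastic order holds for all generators exactly when it holds for $R_n=1$. The ratio $Q_{Z_k(\boldsymbol\lambda)}/Q_{Z_k(\boldsymbol\mu)}$ is increasing in case (i), by (3.11), and monotone in case (ii), by Lemma 3.1. It therefore suffices to find its limits.

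For $k<n$,

$$P(Z_k(\boldsymbol\lambda)\le x)\sim\frac{(n-1)!}{(n-1-k)!}\binom nke_k(\boldsymbol\lambda)\,x^k\qquad(x\to0).$$

The support of $Z_n(\boldsymbol\lambda)$ starts at $1/\Lambda$, and that of $Z_k(\boldsymbol\lambda)$ ends at $1/s_k(\boldsymbol\lambda)$. So the limits at $0$ and $1$ are $M_k(\boldsymbol\mu)/M_k(\boldsymbol\lambda)$ and $s_k(\boldsymbol\mu)/s_k(\boldsymbol\lambda)$. This proves both criteria.

Now let $\psi$ be $n$-regular and $\gamma\ge M_k(\boldsymbol\lambda)$. Put $V=Y_{k:n}/\gamma$ and $W=X_{k:n}(\boldsymbol\lambda)$. Then $Q_W/Q_V$ is increasing and at least $1$, so $Q_W-Q_V$ is increasing. By (3.8) and Lemma 3.2(i), $V$ is regular, so $I_V(u)/(1-u)$ is increasing. For almost all $x$ with $0<F_W(x)\le F_V(x)<1$,

$$\frac{xf_W(x)}{1-F_W(x)}\le\frac{I_V(F_W(x))}{1-F_W(x)}\le\frac{xf_V(x)}{1-F_V(x)},$$

which gives the hazard rate order. ∎

For $k<n$, the threshold in (i) is the one found by Bon and Păltănea (2006) for independent exponentials, so it remains sufficient for every generator. For $k=n$, their geometric mean must be replaced by the arithmetic mean.

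### 3.3 Orderings between a system and a single component

Let $\tau:(0,\infty)^n\to(0,\infty)$ be increasing and homogeneous of degree one. Coherent life functions and sums are examples. The following theorem is the IFRA closure theorem with $\psi$ in place of $e^{-t}$. Deriving dilation inequalities from the Brunn–Minkowski inequality is an idea that goes back to Borell (1974).

**Theorem 3.4.** Under Assumption 3.2,

$$X_i\le_*Y_1\ \text{ for all }i\ \Rightarrow\ \tau(\boldsymbol X)\le_{Lorenz}Y_1.$$

If $\psi$ is $n$-regular, the conclusion holds in the star order.

*Proof.* We first show that $\tau(\boldsymbol U)\le_*U_1$. Let $K(z)=\{\boldsymbol t\in z\mathcal S_n:\tau(\boldsymbol t)>1\}$, and put

$$w(z)=\Big(\frac{\operatorname{vol}_{n-1}K(z)}{\operatorname{vol}_{n-1}\mathcal S_n}\Big)^{1/(n-1)}=z\,P\big(\tau(\boldsymbol U)>1/z\big)^{1/(n-1)}.$$

Since $\tau$ is increasing, $K(z+h)\supseteq K(z)+h\mathcal S_n$ for $h>0$. If $w(z)>0$, the Brunn–Minkowski inequality in dimension $n-1$ gives $w(z+h)\ge w(z)+h$. Put

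$$\chi(x)=1-P(\tau(\boldsymbol U)>x)^{1/(n-1)}.$$

With $z=1/x$ we have $\chi(x)/x=z-w(z)$, so $\chi(x)/x$ is increasing in $x$ as long as $\chi(x)<1$.

Now $Q_{U_1}(u)=1-(1-u)^{1/(n-1)}$. Fix $u<v$, and put $x=Q_{\tau(\boldsymbol U)}(u)$ and $c=Q_{U_1}(v)/Q_{U_1}(u)$. Then $\chi(cx)\ge\min\{1,c\chi(x)\}\ge Q_{U_1}(v)$, so $Q_{\tau(\boldsymbol U)}(v)\le cx$. This proves $\tau(\boldsymbol U)\le_*U_1$.

Suppose $\psi$ is $n$-regular. By Lemma 2.1(ii),

$$\tau_0(\boldsymbol T)\le_*T_1\quad\text{for every increasing }\tau_0\text{ that is homogeneous of degree one.}\tag{3.12}$$

If $t^*<\infty$, extend $h_i$ by the constant $h_i(t^*-)$. Then $\tau(\boldsymbol X)^\alpha=\sigma(\boldsymbol T)$, where

$$\sigma(\boldsymbol t)=\tau\big(h_1(t_1)^{1/\alpha},\dots,h_n(t_n)^{1/\alpha}\big)^\alpha.$$

The function $\sigma$ is increasing and satisfies $\sigma(c\boldsymbol t)\le c\,\sigma(\boldsymbol t)$ for $c\ge1$. In particular, it is continuous.

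Fix $u<v$, and put $x=Q_{\sigma(\boldsymbol T)}(u)$, $c=Q_{T_1}(v)/Q_{T_1}(u)$ and $A=\{\sigma>x\}$. We must show that $P(\sigma(\boldsymbol T)>cx)\le1-v$. This is trivial if $A$ is empty. Otherwise $A$ is a proper open upper subset of $(0,\infty)^n$. The function $\tau_0(\boldsymbol t)=\sup\{b>0:\boldsymbol t/b\in A\}$ is then positive, finite, increasing and homogeneous of degree one, with $\{\tau_0>b\}=bA$.

Since $P(\boldsymbol T\in A)\le1-u$, we have $Q_{\tau_0(\boldsymbol T)}(u)\le1$, and (3.12) gives $Q_{\tau_0(\boldsymbol T)}(v)\le c$. Finally $\{\sigma>cx\}\subseteq cA=\{\tau_0>c\}$, which gives the required bound. Thus $\sigma(\boldsymbol T)\le_*T_1$, and so $\tau(\boldsymbol X)\le_*Y_1$.

For general $\psi$, put $\rho=R_n^{1/\alpha}$ and $S=U_1^{1/\alpha}$. The case of a constant radial part gives $[\tau(\boldsymbol X)\mid\rho]\le_*S$. For fixed $\boldsymbol U$, $\tau(\boldsymbol X)$ increases with $\rho$ while $\tau(\boldsymbol X)/\rho$ decreases. Lemma 2.4(ii) completes the proof. ∎

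The scale model satisfies the hypotheses of both Theorem 3.3 and Theorem 3.4.

**Corollary 3.3.** Under Assumption 3.1, for every $k$ and $\boldsymbol\lambda$,

$$Y_{k:n}\le_{Lorenz}X_{k:n}(\boldsymbol\lambda)\le_{Lorenz}Y_1.$$

If $\psi$ is $n$-regular, both inequalities hold in the star order.

Both bounds are sharp. The lower one is attained at $\boldsymbol\lambda=\boldsymbol1$. The upper one is the limit when one parameter equals $1$, $k-1$ parameters tend to infinity and $n-k$ tend to zero.

**Example 3.1.** Take the Clayton generator $\psi(t)=(1+\theta t)_+^{-1/\theta}$, where $\theta=0$ means $e^{-t}$. The Lorenz orderings hold on the whole admissible range $\theta\ge-1/(n-1)$. For $\theta>-1/(n-1)$, the density of $R_n$ is proportional to $r^{n-1}(1+\theta r)_+^{-1/\theta-n}$, so $\psi$ is $n$-regular for $\theta\ge-1/n$. It is also $n$-regular at $\theta=-1/(n-1)$, where $R_n$ is constant. For $\theta>0$, the baselines are the Singh–Maddala ($\alpha>0$) and Dagum ($\alpha<0$) income distributions.

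**Example 3.2.** Let $\alpha=1$. If $\psi$ is log-convex, then $Y_1$ dominates the exponential law in the star order, so Theorem 3.4 applies to all IFRA marginals. If $\psi$ is log-concave, then $Y_1$ is dominated by the exponential law, so Theorem 3.3 applies to all marginals with decreasing failure rate average.

### 3.4 The role of regularity

If the sample total is considered along with the order statistics, regularity becomes necessary in each fixed dimension, at least for radial parts without atoms. The following is a local form of the characterization of log-concavity by Lewis and Thompson (1981).

**Theorem 3.5.** Let Assumption 3.1 hold with $\alpha=1$, and suppose $R_n$ has no atoms. The following are equivalent:

(i) $\psi$ is $n$-regular;

(ii) $\sum Y_i\le_*\sum X_i(\boldsymbol\lambda)$ for every $\boldsymbol\lambda$;

(iii) the ordering in (ii) holds for every $\boldsymbol\lambda$ with a single outlier.

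*Proof.* The two sums are $R_n$ and $R_n\sum U_i/\lambda_i$. So (i) implies (ii) by Lemma 2.1(ii), and (ii) clearly implies (iii).

Assume (iii). Let $F$ and $Q$ be the distribution and quantile functions of $\log R_n$. For $\varepsilon>0$, put $\eta=\log(1+\varepsilon U_1)$, which has support $[0,w]$ with $w=\log(1+\varepsilon)$. Then

$$\log R_n\le_{disp}\log R_n+\eta.\tag{3.13}$$

A jump of $Q$ of size $b>w$ would become a jump of size $b-w$ on the right side, contradicting (3.13). Since $w$ is arbitrary, $Q$ is continuous.

Fix $h>0$ and put $\Phi(u)=F(Q(u)+h)$, a continuous function. Given $u$, let $x$ be the $u$-quantile of $\log R_n+\eta$, and put $\pi=F(x-\eta)$. For small $\varepsilon$, the variable $\pi$ is nondegenerate, has mean $u$, and lies in any prescribed neighbourhood of $u$. By (3.13),

$$E\Phi(\pi)=P(\log R_n+\eta\le x+h)\le\Phi(u).\tag{3.14}$$

If $\Phi$ were not concave, then $\Phi$ minus one of its chords would have a negative minimum inside a compact subinterval of $(0,1)$. At the largest minimizer, (3.14) would fail. So $\Phi$ is concave, and Lemma 2.2 gives (i). ∎

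For the Gumbel family, which appears in the examples of Das and Kayal (2020), we can decide the star order for each order statistic separately.

**Theorem 3.6.** Let Assumption 3.1 hold with $\alpha>0$ and $\psi(t)=\exp(-t^{1/\theta})$, $\theta\ge1$, so that the marginals are Weibull. Fix $2\le k\le n$ and a nonconstant $\boldsymbol\lambda$. Then $Y_{k:n}\le_{Lorenz}X_{k:n}(\boldsymbol\lambda)$ for every $\theta$, while

$$Y_{k:n}\le_*X_{k:n}(\boldsymbol\lambda)\iff\theta=1\ \text{ or }\ \theta\ge2.$$

*Proof.* The Lorenz ordering is contained in Theorem 3.3. For the star order we may take $\alpha=1$. Put $\beta=1/\theta$.

For $\theta=1$, $R_n$ is a gamma variable, which is regular. For $\theta>1$, $R_n$ is a gamma variable divided by an independent positive $\beta$-stable variable. Simon (2011) proved that the latter is regular when $\beta\le1/2$. Theorem 3.3 therefore gives sufficiency.

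Let $1/2<\beta<1$, and put $p(s)=\prod_{i=1}^{n-1}(1-s/i)$. Expanding $\psi$ in (2.2) gives

$$P(R_n\le r)=\kappa_1r^\beta+\kappa_2r^{2\beta}+O(r^{3\beta}),\qquad\kappa_1=p(\beta)>0,\quad\kappa_2=-p(2\beta)/2>0.$$

Since $k\ge2$, we have $P(Z_k(\boldsymbol\lambda)\le z)=O(z^2)$. Hence $m_j(\boldsymbol\lambda)=EZ_k(\boldsymbol\lambda)^{-j\beta}$ is finite for $j=1,2$. The function $r^{-2\beta}\big(P(R_n\le r)-\kappa_1r^\beta\big)$ is bounded on $(0,\infty)$, so dominated convergence gives

$$P(X_{k:n}(\boldsymbol\lambda)\le x)=\kappa_1m_1x^\beta+\kappa_2m_2x^{2\beta}+o(x^{2\beta}).$$

Put $\nu=m_2/m_1^2$. Inverting the expansion, we find that, as $u\to0$,

$$\Big(\frac{Q_{X_{k:n}(\boldsymbol\lambda)}(u)}{Q_{Y_{k:n}}(u)}\Big)^\beta=\frac{m_1(\boldsymbol1)}{m_1(\boldsymbol\lambda)}\Big(1-\frac{\kappa_2}{\kappa_1^2}\big(\nu(\boldsymbol\lambda)-\nu(\boldsymbol1)\big)u+o(u)\Big).$$

The star order therefore fails if $\nu(\boldsymbol\lambda)>\nu(\boldsymbol1)$.

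By (3.11) and Lemma 2.1(i), $Z_k(\boldsymbol1)^{-\beta}\le_{Lorenz}Z_k(\boldsymbol\lambda)^{-\beta}$. So $\nu(\boldsymbol\lambda)\ge\nu(\boldsymbol1)$, with equality only if the two laws agree up to scale. To exclude this, note that

$$P(Z_k(\boldsymbol\lambda)>x)=\sum_{|A|>n-k}(-1)^{|A|-n+k-1}\binom{|A|-1}{n-k}\big(1-x\lambda(A)\big)_+^{n-1}.$$

This function first fails to be smooth at $x=1/\Lambda$ and first vanishes at $x=1/s_k(\boldsymbol\lambda)$. The ratio $\Lambda/s_k(\boldsymbol\lambda)$ is thus a scale invariant of the law. It equals $n/(n-k+1)$ at $\boldsymbol1$, and it is strictly larger for nonconstant $\boldsymbol\lambda$ because $k\ge2$. ∎

We close with two further limits on the star orderings.

**Counterexample 3.2.** The star order in Theorem 3.4 can fail without regularity. Let $n=2$ and $\alpha=1$, and let $R_2$ take the values $1$ and $3$ with equal probability. The support of $Y_{2:2}$ is $[1/2,1]\cup[3/2,3]$, while $Q_{Y_1}$ is continuous. Hence $Y_{2:2}\not\le_*Y_1$.

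**Counterexample 3.3.** In Theorem 3.2, $(d+1)$-regularity cannot be replaced by $d$-regularity. Take $n=d=2$, $R_2=1$, $\boldsymbol a=(1,3/2)$ and $\boldsymbol\lambda=(3/4,5/4)$. By (3.8), the supports of $L_{\boldsymbol a}(\boldsymbol Y)$ and $L_{\boldsymbol a}(\boldsymbol X(\boldsymbol\lambda))$ both start at $1$, where their densities are $2$ and $5/2$, respectively. The quantile ratio therefore begins by decreasing.

## 4. Concluding remarks

Three skewness theorems for independent exponential components are consequences of theorems about a uniform point of the simplex. With the generator as baseline, they extend to every Archimedean copula in the Lorenz order, and to every $n$-regular one in the star order. This holds for all order statistics, and the two bounds apply to nonparametric classes of marginals.

Two questions remain open. First, Theorem 3.5 shows that regularity is necessary for the sample total, but for order statistics alone we have determined the admissible generators only within the Gumbel family. Second, Theorem 3.1 compares two heterogeneous samples only when each has two types of components. We do not know whether Lemma 3.1(i) extends to three or more types.
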